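# Sharp Convergence Rates for Data-Driven Bayesian Nonparametric Optimization: Fewer Monte Carlo Draws Give Faster Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DaBNO-K algorithm of Wang, Zhang, Ng and Wang (2020) minimizes a black-box function averaged over a Dirichlet process posterior. Its convergence theorem states that the optimality gap vanishes as the simulation budget $N$ grows. We determine the rate under the algorithm's Kriging model. The rate depends on the number of posterior draws used in each iteration. With $N^\kappa$ draws, $0<\kappa<1/2$, and an interior optimum, the minimizer of the final surrogate has a gap of exact order $N^{-(1-\kappa)}$ in probability. The exponent can thus be brought arbitrarily close to one, which no algorithm can exceed. With exact integration the gap is larger: its exact order is $N^{-1/2}$, with no logarithmic factor. We also prove asymptotic normality of the original output rule when $\kappa<1/2$, and a joint rate in the budget and the data size.

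## 1. Introduction

We study the problem

$$\min_{x\in\mathcal X}\ g(x)=\int f(x,P)\,\pi(dP).\tag{1}$$

Here $x$ is a decision in a compact set $\mathcal X\subset\mathbb R^d$, and $f(x,P)$ is the mean output of an expensive simulator whose random input has distribution $P$. The true input distribution $P^c$ is unknown, and $\pi$ is its Dirichlet process posterior given $s$ observations. Wang et al. (2020) call (1) data-driven Bayesian nonparametric optimization (DaBNO). We write $x_s$ for its minimizer and $\gamma(x)=g(x)-g(x_s)$ for the optimality gap.

*EXAMPLE (Service Capacity).* A planner chooses service rates $x$, having observed $s$ job sizes. One simulation run estimates the cost of one choice of rates under one candidate job-size distribution. The planner needs to know how many runs will bring the gap below a given tolerance.

### 1.1. Motivation

DaBNO-K solves (1) by fitting a Kriging model to $f$. In each iteration it averages the model over $N_{MC}$ new draws from $\pi$, maximizes expected improvement (EI), and runs $r$ replications at the selected point. Theorem 3 of Wang et al. (2020) states that the gap of the returned point is $o_p(1)$ as $N\to\infty$. Its proof also sends $r$ and $N_{MC}$ to infinity.

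That theorem gives no rate and no guidance on $N_{MC}$. One might expect more draws to be better, but the draws also move the evaluation points around the optimum. The resulting spread carries information about the slope of $g$, and exact integration removes it.

### 1.2. Literature Review

Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018) develop Kriging methods for integrated objectives. For ordinary objectives, Bull (2011) gives rates for noise-free EI, and Bect et al. (2019) prove consistency of sequential designs by supermartingale arguments.

The closest rate result is that of Wang et al. (2025). They analyze noisy EI under a Gaussian process prior, including the incumbent used by DaBNO-K. Up to logarithms, their cumulative regret is $N^{3/4}$ for the squared exponential (SE) kernel and $N^{(3\nu+2d)/(4\nu+2d)}$ for the Matérn kernel of smoothness $\nu$. The corresponding average gap is $N^{-1/4}$ at best. Wang et al. (2026) redesign the incumbent, the replications and the output rule. They obtain a gap of $N^{-1/2}$, up to logarithms, for a fixed function in the SE reproducing kernel Hilbert space (RKHS). Their worst-case setting differs from ours.

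Under a Gaussian process prior, other acquisition rules attain cumulative regret $\sqrt N$ up to logarithms (Scarlett 2018, Iwazaki 2025, Takeno and Iwazaki 2026). Zheng (2026) obtains $\sqrt N\log\log N$ in expectation for the SE kernel. That analysis bounds the expected number of grid cells containing near-optimal points, and Ota (2026) bounds the diameter of the near-optimal set. We use the same kind of localization, with higher moments.

Rates approaching $1/N$ are classical for methods that deliberately spread their evaluations (Fabian 1967, Polyak and Tsybakov 1990). The conflict between low cumulative regret and accurate estimation appears in Bubeck et al. (2011) and Keskin and Zeevi (2014). Bastani et al. (2021) show that random contexts can supply exploration. We show that the Monte Carlo step of DaBNO-K supplies this spread, and we quantify its effect.

### 1.3. Our Contributions

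We consider two outputs of the same run. The original output $\hat x_N^*$ is the best evaluated point under the Monte Carlo surrogate. The refined output $\tilde x_N^*$ minimizes an accurately averaged surrogate over $\mathcal X$ and requires no further simulation. For the SE kernel and an interior optimum, the orders in probability are as follows.

| Draws per iteration | Gap of $\hat x_N^*$ | Gap of $\tilde x_N^*$ |
|---|---|---|
| $N^\kappa$, $0<\kappa<1/2$ | $N^{-\kappa}$ | $N^{-(1-\kappa)}$ |
| $N^\kappa$, $\kappa\ge 1/2$ | $N^{-1/2+o(1)}$ | $N^{-1/2+o(1)}$ |
| exact integration | $N^{-1/2}$ | $N^{-1/2}$ |

1. We prove a ***nearly parametric rate*** for the DaBNO-K sampling rule and ***asymptotic normality*** for its original output (Theorem 1). The exponents do not depend on the dimension, and $r$ stays fixed.

2. For exact integration we prove a ***finite-budget bound with no logarithm of the budget*** (Theorem 2). It holds on every compact domain, for the SE kernel and all Matérn kernels.

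3. We prove ***matching lower bounds*** for every output rule (Theorem 3). The advantage of fewer draws is therefore a property of the algorithm.

Section 2 states the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. The proofs follow the references.

## 2. Kriging surrogate model for DaBNO

Given data $u_1,\dots,u_s$ and the prior $DP(\alpha,P^0)$, the posterior is
$$\pi=DP\Big(\alpha+s,\ \frac{\alpha P^0+\sum_j\delta_{u_j}}{\alpha+s}\Big).$$
The data are held fixed except in Corollary 1.

**Assumption 1.** The set $\mathcal X$ is nonempty and compact. The distributions $P^0$ and $P^c$ are supported in a bounded box of $\mathbb R^l$, and $P^0$ is not a point mass.

**Assumption 2.** The Kriging model holds with known parameters. That is, $f$ is the sum of a normal constant $\beta_0$ of variance $\Omega\in[0,\infty)$ and an independent centered Gaussian process with covariance $\tau^2r_{\mathcal X}(x,x')\,r_{\mathcal P}(P,P')$, where $\tau>0$. Each replication adds independent $N(0,\sigma_\epsilon^2)$ noise, with $\sigma_\epsilon>0$.

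The kernel $r_{\mathcal X}$ is either the SE kernel $\exp\{-\sum_i(x_i-x_i')^2/2\theta_{1,i}^2\}$, as in Wang et al. (2020), or a Matérn kernel. We use their kernel on distributions,
$$r_{\mathcal P}(P,P')=\exp\Big\{-\sum_{j=1}^l \frac{W_2^2(P^{(j)},P'^{(j)})}{2\theta_{2,j}^2}\Big\},$$
where $W_2$ is the quadratic Wasserstein distance between marginals. All probabilities include the randomness of $f$.

## 3. DaBNO-K algorithm

Write $m=N_{MC}$ and $N=nr$. The replication number $r\ge1$ and the initial design size $n_0\ge1$ are fixed.

After $t$ design points, let $\pi_t$ be the empirical measure of $m$ new draws from $\pi$. Exact integration, written $m=\infty$, means $\pi_t=\pi$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of
$$g_t(x)=\int f(x,P)\,\pi_t(dP).$$
Let $\hat x_t$ minimize $\mu_t$ over $x_1,\dots,x_t$, and put $T_t=\mu_t(\hat x_t)$. With $\mathbb E_t$ denoting posterior expectation, the criterion is
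$$\mathrm{EI}_t(x)=\mathbb E_t\,(T_t-g_t(x))^+.\tag{2}$$

Wang et al. (2020) write this criterion as a function of both $x$ and the next distribution $P_{t+1}$. Their predictive variance is the variance of the updated mean plus the updated variance. This sum equals $\sigma_t^2(x)$ for every $P_{t+1}$, so their criterion is (2) and all distributions tie. We break the tie by drawing from $\pi$, as their initialization does.

**Algorithm 1.**

1. Choose $x_1,\dots,x_{n_0}$ independently of $f$, and draw $P_1,\dots,P_{n_0}$ independently from $\pi$. Record the mean $y_i$ of $r$ replications at each $(x_i,P_i)$.
2. For $t=n_0,\dots,n-1$: draw $\pi_t$, choose $x_{t+1}\in\arg\max_{\mathcal X}\mathrm{EI}_t$, draw an independent $P_{t+1}\sim\pi$, and record $y_{t+1}$.
3. *Original output:* draw $\pi_n$ and return $\hat x_N^*=\hat x_n$.
4. *Refined output:* average the final Kriging mean over $M\ge\max(N,m)$ new draws, where $M=\infty$ is allowed. Return its minimizer $\tilde x_N^*$ over $\mathcal X$.

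Ties in $x$ are broken by any measurable rule.

## 4. Convergence analysis of the DaBNO-K algorithm

The minimizer $x_s$ is almost surely unique by Lemma 1. Let $\mathcal I$ be the event that it lies in the interior of $\mathcal X$. A statement holds "on $\mathcal I$" if it holds after the exceptional events are intersected with $\mathcal I$. For the SE kernel, define
$$H=\nabla^2g(x_s),\qquad \Xi=\int\nabla_xf(x_s,P)\,\nabla_xf(x_s,P)^\top\,\pi(dP).$$

**Theorem 1.** *Suppose Assumptions 1–2 hold with the SE kernel, and let $m=\lceil N^\kappa\rceil$. The following hold on $\mathcal I$ as $N\to\infty$.*

*(i) (Nearly parametric rate.) If $0<\kappa<1/2$, then*
$$g(\tilde x_N^*)-g(x_s)=O_p(N^{-(1-\kappa)}).$$

*(ii) (Asymptotic normality.) The matrices $H$ and $\Xi$ are almost surely positive definite. If $0<\kappa<1/2$, then*
$$\sqrt m\,(\hat x_N^*-x_s)=-H^{-1}Z_n+o_p(1),\qquad m\,\gamma(\hat x_N^*)=\tfrac12Z_n^\top H^{-1}Z_n+o_p(1),$$
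*where, given $f$, $Z_n$ converges in distribution to $N(0,\Xi)$.*

*(iii) (Many draws.) If $\kappa\ge1/2$, both outputs have gap $O_p(N^{-1/2+\eta})$ for every $\eta>0$.*

The proof has two main steps. We first show that EI tracks the minimizer of the changing objective $g_t$, to within $o_p(m^{-1/2})$ when $\kappa<1/2$. The design then forms a nondegenerate normal cloud of radius $m^{-1/2}$ around $x_s$. We next show that $n$ evaluations in this cloud determine the gradient of $g$ to within $\sqrt{m/n}$.

**Theorem 2.** *Suppose Assumptions 1–2 hold with the SE kernel or any Matérn kernel, and let $m=\infty$. There are constants $C$ and $A$, independent of $N$ and of the data, such that for all $n\ge n_0$ and $K\ge1$, each of*
$$\mathbb P\Big(\gamma(\hat x_N^*)>\frac K{\sqrt N}\Big),\qquad \mathbb P\Big(\gamma(\tilde x_N^*)>\frac K{\sqrt N}\Big),\qquad \mathbb P\Big(\sum_{i=1}^n\gamma(x_i)>K\sqrt N\Big)$$
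*is at most $CK^{-1}\log^A(2K)$.*

The proof also applies when $\pi$ is a point mass. Ordinary noisy EI therefore has cumulative regret $O_p(\sqrt N)$.

**Theorem 3.** *Suppose Assumptions 1–2 hold with the SE kernel or a Matérn kernel with $\nu>2$. Let $x_N'\in\mathcal X$ be any point computed from the evaluations. Then $\epsilon_N/\gamma(x_N')=O_p(1)$ on $\mathcal I$ in each of these cases:*

*(i) any sequential design, with $\epsilon_N=1/N$;*

*(ii) DaBNO-K with $m=\infty$, with $\epsilon_N=N^{-1/2}$;*

*(iii) the setting of Theorem 1, with $\epsilon_N=N^{-(1-\kappa)}$ if $\kappa<1/2$, and $\epsilon_N=N^{-1/2-\eta}$ for any $\eta>0$ otherwise.*

Because Theorem 2 is uniform in the data, it also gives a rate for the true problem.

**Corollary 1.** *Take the SE kernel in Theorem 2, and let the data be i.i.d. from $P^c$ and independent of $f$. As $N,s\to\infty$ at any relative speed,*
$$f(\hat x_N^*,P^c)-\min_{x\in\mathcal X}f(x,P^c)=O_p(N^{-1/2}+s^{-1/2}).$$

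**Remark 1.** These results hold under the Kriging model. They are not guarantees for each fixed function or for estimated parameters. Theorem 1 is asymptotic and its constants depend on $\kappa$, so it does not identify the best $m$ for a given finite budget.

## 5. Conclusion

We have replaced the consistency theorem for DaBNO-K by matching upper and lower rates. A moderate number of posterior draws during the search, followed by one accurate final average, gives an exponent arbitrarily close to the best possible. Exact integration throughout gives exponent exactly $1/2$. Fixed $m$, boundary optima with finite $m$, and removal of the factor $N^\eta$ for $\kappa\ge1/2$ remain open.

# Proofs of Statements

## EC.1. Preliminaries

The positive constants $c,C,A$ may change from line to line. They do not depend on $t$, $n$, $m$ or $\pi$. Sums over iterations start at $n_0$. Norms of functions are taken over a fixed ball containing $\mathcal X$.

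Let $\mathcal F_t$ contain the first $t$ design points and outputs, and all draws up to and including $\pi_t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$. We use the following standard facts.

- Under a sequential design the posterior is Gaussian and is given by the usual Kriging formulas (Bect et al. 2019).
- Sample paths are continuous. They are $C^\infty$ for the SE kernel and $C^2$ for Matérn $\nu>2$ (Da Costa et al. 2023). The corresponding norms have all moments by Fernique's theorem.
- The Matérn spectral density is of order $(1+|\xi|)^{-2\nu-d}$. The RKHS $\mathcal H$ of $r_{\mathcal X}$ is then the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.
- (Cameron–Martin.) Shifting a Gaussian process by $\pm\psi$, for $\psi$ in its RKHS, multiplies its law by $\exp(\pm Z-\|\psi\|^2/2)$ for a normal variable $Z$.

Let $\varphi_{\mathcal X}$ and $\varphi_{\mathcal P}$ be feature maps of the two kernels. The feature map of $f$ is
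$$\phi(x,P)=\big(\sqrt\Omega,\ \tau\,\varphi_{\mathcal X}(x)\otimes\varphi_{\mathcal P}(P)\big).$$
Write $\bar\phi(x)$ and $\hat\phi_t(x)$ for its averages under $\pi$ and $\pi_t$, and $\phi_i=\phi(x_i,P_i)$. Assumption 1 gives $r_{\mathcal P}\ge c$. Hence, given $\pi_t$, the process $g_t-\beta_0$ has covariance $\tau_t^2r_{\mathcal X}$ with $c\le\tau_t\le\tau$.

Put $\lambda=\sigma_\epsilon^2/r$, $V_t=I+\lambda^{-1}\sum_{i\le t}\phi_i\otimes\phi_i$ and $\|v\|_t^2=\langle v,V_t^{-1}v\rangle$. This is the posterior variance of the linear functional with feature $v$, so $\sigma_t(x)=\|\hat\phi_t(x)\|_t$. From the definition of $V_t$,
$$ct^{-1/2}\|v\|\le\|v\|_t\le\|v\|_{t-1}\le\|v\|,\qquad \Big\|\sum_{i\le t}w_i\phi_i\Big\|_t^2\le\lambda\sum_{i\le t}w_i^2.\tag{3}$$

Define
$$\delta_t=\mu_t-T_t,\quad e_t=\max_{\mathcal X}\mathrm{EI}_t,\quad a_t=(-\delta_t(x_{t+1}))^+,\quad \sigma_t^*=\sigma_t(x_{t+1}),$$
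$$\Gamma_t=T_t-\min_{\mathcal X}g_t,\qquad \gamma_t=g_t-\min_{\mathcal X}g_t.$$
Then $\mathrm{EI}_t=\sigma_t\Psi(\delta_t/\sigma_t)$, where $\Psi(z)=\mathbb E(Z-z)^+$ for a standard normal $Z$. For $z\ge0$ we have $c(1+z)^{-2}e^{-z^2/2}\le\Psi(z)\le e^{-z^2/2}$. Also,
$$(-\delta_t)^+\le\mathrm{EI}_t\le(-\delta_t)^++\sigma_t,\qquad e_t\ge\sigma_t(\hat x_t)/\sqrt{2\pi}\ge c/\sqrt t.\tag{4}$$

## EC.2. The near-optimal set

The first lemma quantifies the convexity argument for uniqueness of Gaussian extrema; compare Kim and Pollard (1990) and Ota (2026).

**Lemma 1.** *There is a random variable $\Lambda$ with $\mathbb P(\Lambda>z)\le C/z$ such that $|x-x_s|^2\le\Lambda\gamma(x)$ for all $x\in\mathcal X$.*

*Proof.* Fix a nonzero $\psi\in\mathcal H$. Write $g=g^\perp+Z\psi$, where $Z$ is normal, has a bounded density, and is independent of $g^\perp$. The function $U(z)=-\min_{\mathcal X}(g^\perp+z\psi)$ is convex and Lipschitz, so $U''$ is a measure of mass at most $2\|\psi\|_\infty$.

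Let $U^*(z)=\sup_{y>0}U''([z-y,z+y])/y$. By the Hardy–Littlewood inequality, $\{U^*>L\}$ has Lebesgue measure at most $C/L$. Hence $\mathbb P(U^*(Z)>L)\le C/L$.

For any minimizer $x_s$, the number $-\psi(x_s)$ is a subgradient of $U$ at $Z$. For all real $y$, therefore,
$$U(Z)-\gamma(x)-y\psi(x)\le U(Z+y)\le U(Z)-y\psi(x_s)+U^*(Z)y^2.$$
Optimizing over $y$ gives $(\psi(x)-\psi(x_s))^2\le4U^*(Z)\gamma(x)$.

Apply this to $\psi_0(x)=\exp(-\sum_ix_i^2/2\theta_{1,i}^2)$ and $\psi_i(x)=x_i\psi_0(x)$, which lie in $\mathcal H$ for both kernel families. Since $x_i=\psi_i/\psi_0$, we have $|x-x'|\le C\sum_{i=0}^d|\psi_i(x)-\psi_i(x')|$ on $\mathcal X$. ∎

Fix an integer $p\ge4$. For a Matérn kernel, $\nu$ denotes its smoothness. For the SE kernel, set $\nu=pd+2$. Let $\mathcal Q(w)$ be the grid of half-open cubes of side $w^{1/\nu}$. Let $J_t(w)$ count its cubes that meet $S_t(w)=\{x\in\mathcal X:\gamma_t(x)\le w\}$. For $w'\ge w$,
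$$\#\{Q\in\mathcal Q(w):Q\cap S_t(w')\ne\emptyset\}\le C(w'/w)^{d/\nu}J_t(w').\tag{5}$$

**Lemma 2.** *(i) On any cube of side $w^{1/\nu}$, the vectors $\hat\phi_t(x)$ lie within distance $Cw$ of a subspace of dimension at most $C$.*

*(ii) $\mathbb EJ_t(w)^p\le C$ for all $w>0$.*

*Proof.* Put $\varrho=w^{1/\nu}$.

(i) Represent $\varphi_{\mathcal X}(x)$ by $\xi\mapsto e^{i\xi\cdot x}$ in $L^2$ of the spectral measure, whose density is at most $C|\xi|^{-2\nu-d}$. For $|\xi|\le1/\varrho$, replace it by its Taylor polynomial in $x$ of degree $\lfloor\nu\rfloor$ about the center of the cube. For other $\xi$, replace it by zero. The approximants span a space of bounded dimension, and the squared error is at most
$$C\int\min\{1,(\varrho|\xi|)^{2\lfloor\nu\rfloor+2}\}\,|\xi|^{-2\nu-d}\,d\xi=C'w^2.$$

(ii) Condition on $\pi_t$ and drop the index $t$. The count is bounded for $w\ge1$, so let $w<1$.

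For the SE kernel, $J(w)\le3^d$ unless $\Lambda w>\varrho^2$. That event has probability at most $C\varrho^{pd}$, and always $J(w)\le C\varrho^{-d}$. The bound follows.

For a Matérn kernel, rescale a fixed smooth bump to obtain $\psi_Q$ with $0\le\psi_Q\le2w$, equal to $2w$ on $Q\in\mathcal Q(w)$ and zero outside the threefold enlargement of $Q$. Sobolev scaling gives $\|\psi_Q\|_{\mathcal H}\le Cw\varrho^{-\nu}=C$. Consider the functional
$$F_Q(g)=\mathbf 1\{Q\cap S(w)\ne\emptyset\}\,J(w)^{p-1}.$$
The Cameron–Martin densities for $\pm\psi_Q$ have product at least $c$. By Cauchy–Schwarz,
$$\mathbb EF_Q(g)\le C\{\mathbb EF_Q(g+\psi_Q)\ \mathbb EF_Q(g-\psi_Q)\}^{1/2}.$$

The $w$-optimal sets of $g\pm\psi_Q$ lie in the $3w$-optimal set of $g$. Moreover, $F_Q(g+\psi_Q)=0$ unless $\psi_Q$ is nonzero at the minimizer of $g$, which holds for at most $C$ cubes. By (5),
$$\sum_QF_Q(g+\psi_Q)\le CJ(3w)^{p-1},\qquad \sum_QF_Q(g-\psi_Q)\le CJ(3w)^p.$$
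Writing $j_p(w)=\mathbb EJ(w)^p$ and summing over $Q$, we obtain
$$j_p(w)\le C\{j_{p-1}(3w)\,j_p(3w)\}^{1/2}.$$
This holds for every integer $p\ge1$, with $j_0=1$. If $j_{p-1}$ is bounded, then $j_p(w)\le Cj_p(3w)^{1/2}$, and iteration bounds $j_p$. Induction on $p$ finishes the proof. ∎

## EC.3. From expected improvement to the optimality gap

In Lemmas 3 and 4 the history is fixed, and $e_t\le\varepsilon\le w$.

**Lemma 3.** *Let $b(x)=\max\{w,\delta_t(x)\}$, and let $Q$ be a cube of side at most $w^{1/\nu}$.*

*(i) $\sigma_t(x)\le Cb(x)$ on $\mathcal X$.*

*(ii) For $0<\eta\le1$, the set $Q\cap\mathcal X$ splits into at most $C\eta^{-A}$ pieces, on each of which $\hat\phi_t/b$ has $\|\cdot\|_t$-diameter at most $\eta$.*

*(iii) For $\vartheta\in\{1/2,1\}$,*
$$\mathbb P_t\Big(\sup_{Q\cap\mathcal X}\frac{\mu_t-g_t}b>\vartheta\Big)\le C(\varepsilon/w)^{\vartheta^2}\log^A(2w/\varepsilon).$$

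*Proof.* Let $\zeta>0$ solve $\Psi(\zeta)/\zeta=\varepsilon/w$. The bounds on $\Psi$ give
$$c\le\zeta\le C\sqrt{\log(2w/\varepsilon)},\qquad e^{-\zeta^2/2}\le C\zeta^3\varepsilon/w.\tag{6}$$
We have $\sigma_t\Psi(b/\sigma_t)\le\mathrm{EI}_t\le\varepsilon$, and $\Psi(z)/z$ is decreasing. Thus $\sigma_t/b\le1/\zeta$, which proves (i).

Split $Q$ into $C\eta^{-d/\nu}$ cubes of side at most $(c\eta w)^{1/\nu}$. On each, Lemma 2(i) places $\hat\phi_t/b$ within $\eta/4$ of a subspace of bounded dimension. These vectors are bounded in $\|\cdot\|_t$ by (i). Covering a ball in that subspace proves (ii).

Part (iii) is trivial if $\zeta<4$. Otherwise let $X=(\mu_t-g_t)/b$. For each $k\ge0$, take representatives of the partition in (ii) with $\eta_k=\zeta^{-3}4^{-k}$. The increment of $X$ between the representatives of a point at levels $k-1$ and $k$ has standard deviation at most $5\eta_k$. There are at most $C\eta_k^{-2A}$ such increments.

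Assign them the threshold $5\zeta^{-2}2^{-k}$, and assign level zero the threshold $\vartheta-5\zeta^{-2}$. The thresholds sum to $\vartheta$. By a union bound and continuity of $X$, the probability in (iii) is at most
$$C\zeta^{3A}e^{-\zeta^2(\vartheta-5\zeta^{-2})^2/2}+\sum_{k\ge1}C(\zeta^34^k)^{2A}e^{-4^k\zeta^2/2}\le C\zeta^{6A}e^{-\vartheta^2\zeta^2/2}.$$
Now use (6) and enlarge $A$. ∎

Write $\omega(z)=z^{-1}\log^A(2z)$.

**Lemma 4.** *There is a constant $C_1\ge1$ such that*
$$\mathbb P_t(\Gamma_t>2w)\le C\sum_{j\ge0}\omega(2^jw/\varepsilon)\,\mathbb E_tJ_t(C_12^jw).$$

*Proof.* Call the sum $\Sigma(w)$. Let $\hat J(w)$ count the cubes of $\mathcal Q(w)$ that meet $\{x\in\mathcal X:\delta_t(x)<2w\}$.

By (4), $\delta_t\ge-w$. So if $\Gamma_t>2w$, some point has $\mu_t-g_t>\delta_t+2w\ge b$. Apply Lemma 3(iii) at scale $2^jw$ to the points with $2^jw\le b<2^{j+1}w$. This gives
$$\mathbb P_t(\Gamma_t>2w)\le C\sum_{j\ge0}\omega(2^jw/\varepsilon)\,\hat J(2^jw).\tag{7}$$

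Suppose $v\ge w$ and $\mathbb P_t(\Gamma_t>4v)\le1/2$. A point with $\delta_t(x)<2v$ has $\sigma_t(x)\le Cv$. Hence $\mathbb P_t(\gamma_t(x)\le C_1v)\ge1/4$ for a suitable $C_1$. Taking one such point in each cube and using (5) gives $\hat J(v)\le C\,\mathbb E_tJ_t(C_1v)$.

Let $k\ge0$ be the least integer with $\mathbb P_t(\Gamma_t>2^{k+2}w)\le1/2$. Then (7), applied at $2^kw$, gives
$$\mathbb P_t(\Gamma_t>2^{k+1}w)\le C\,\Sigma(2^kw)\le C\,\Sigma(w).$$
If $k=0$, this is the claim. If $k\ge1$, the left side exceeds $1/2$. Then $2C\,\Sigma(w)>1$ and the claim is trivial. ∎

**Lemma 5.** *Let $\breve g$ be an average of $f(\cdot,P)$ over a known measure, with optimality gap $\breve\gamma$. Let $x,x'\in\mathcal X$ be determined by the available information, and suppose the posterior mean of $\breve g$ is no larger at $x$ than at $x'$. Then, under the posterior, for $w>0$,*
$$\mathbb P(\breve\gamma(x)>2w)\le2\,\mathbb P(\breve\gamma(x')>w).$$

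*Proof.* The variable $U=\breve g(x)-\breve g(x')$ is normal with nonpositive mean. Hence $\mathbb P(U>w)\le\mathbb P(U<-w)\le\mathbb P(\breve\gamma(x')>w)$. Finally, $\breve\gamma(x)=U+\breve\gamma(x')$. ∎

## EC.4. Proof of the rates with Monte Carlo integration (Theorem 1)

The kernel is now SE. Write $X\lessapprox Y$ if $\mathbb P(X>n^\eta Y)\to0$ for every $\eta>0$. Sums over $t$ end at $n-1$.

Let $\breve g$ average $f$ over $k$ independent draws from $\pi$, and let $D=\|\breve g-g\|_{C^2}$. Given the draws, the covariance of $\breve g-g$ is $\tau^2r_{\mathcal X}$ times the squared error of the sample mean of $\varphi_{\mathcal P}$. Hence $\mathbb ED^2\le C/k$. From Lemma 1 and $\gamma(x)\le\breve\gamma(x)+D|x-x_s|$ we obtain
$$|x-x_s|^2\le2\Lambda\breve\gamma(x)+\Lambda^2D^2,\qquad \breve\gamma(x)\le\gamma(x)+D(|x-x_s|+\Lambda D).\tag{8}$$
The second inequality uses the first at a minimizer of $\breve g$. On $\mathcal I$ we also have $\gamma(x)\le\|g\|_{C^2}|x-x_s|^2$.

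**Lemma 6.** $\sum_t\sigma_t^*\lessapprox n^{1/2}+n^{3/4}m^{-1/2}$.

*Proof.* We use the determinant argument of Srinivas et al. (2010) and Vakili et al. (2021). Suppose bounded vectors $v_1,\dots,v_n$ lie within $\epsilon$ of a subspace of dimension $k$, and let $W_t=I+c\sum_{i\le t}v_i\otimes v_i$. Then
$$\sum_{i=1}^n\langle v_i,W_{i-1}^{-1}v_i\rangle\le C\log\det W_n\le C(k\log n+n\epsilon^2).\tag{9}$$
The second inequality holds because the Gram matrix is a sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $n\epsilon^2$.

*Step 1: approximate dimensions.* The kernel $e^{-\|q-q'\|^2/2}$ has features $e^{-\|q\|^2/2}(q^{\otimes k}/\sqrt{k!})_{k\ge0}$. Truncation at $k\le\log n$ places $\varphi_{\mathcal X}(\mathcal X)$ within $C/n$ of a space $\mathcal E$ of dimension at most $C\log^dn$.

For $r_{\mathcal P}$, take $q$ to be the vector of scaled marginal quantile functions in $L^2[0,1]^l$. These functions are monotone and bounded. So the level-$j$ Haar component of $q$ has squared norm at most $C2^{-j}$, and it lies in a space of dimension at most $l2^j$.

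Split $q^{\otimes k}$ into orthogonal blocks indexed by levels $(j_1,\dots,j_k)$. Fix $0<\eta<1$, and keep the blocks with $\prod_i(L2^{j_i})\le R$. For a large constant $L=L(\eta)$, their total dimension is at most
$$R^{1+\eta}\sum_k\Big(lL^{-1}\sum_j2^{-j\eta}\Big)^k\le2R^{1+\eta}.$$
The discarded blocks have total squared norm at most
$$R^{-1+\eta}\sum_k\frac1{k!}\Big(CL\sum_j2^{-j\eta}\Big)^k\le CR^{-1+\eta}.$$
Take $R=\sqrt n$, form the tensor product with $\mathcal E$, and apply (9). This gives the deterministic bound
$$\sum_t\|\phi_{t+1}\|_t^2\le Cn^{1/2+\eta}.\tag{10}$$

*Step 2: the Monte Carlo error.* Put $v_t(x)^2=\int\|\phi(x,P)\|_t^2\,\pi(dP)$, which is at least $c/n$ by (3). Let $G$ be the matrix of the quadratic form
$$y\mapsto\Big\|\Big(0,\ \tau y\otimes\int\varphi_{\mathcal P}\,d(\pi_t-\pi)\Big)\Big\|_t^2,\qquad y\in\mathcal E.$$
Let $\bar G$ be its expectation over $\pi_t$, which is independent of $V_t$. Then $G\preceq U_t^2\bar G$ almost surely, where $U_t^2=\operatorname{tr}(\bar G^+G)$ has mean at most $\dim\mathcal E$.

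At the projection $y$ of $\varphi_{\mathcal X}(x)$ onto $\mathcal E$, we have $\langle y,\bar Gy\rangle\le Cv_t(x)^2/m$. Thus, simultaneously for all $x$,
$$\|\hat\phi_t(x)-\bar\phi(x)\|_t\le CU_tv_t(x)/\sqrt m+C/n.$$
Since $P_{t+1}$ is a new draw, $\mathbb Ev_t(x_{t+1})^2=\mathbb E\|\phi_{t+1}\|_t^2$. Cauchy–Schwarz and (10) give
$$\mathbb E\sum_t\|\hat\phi_t(x_{t+1})-\bar\phi(x_{t+1})\|_t\le Cn^{3/4+\eta}m^{-1/2}+C.$$

*Step 3: the exact average.* Put
$$\bar\phi_i=\bar\phi(x_i),\qquad W_t=I+\sum_{i\le t}\bar\phi_i\otimes\bar\phi_i,\qquad B_ty=\sum_{i\le t}\langle\bar\phi_i,y\rangle(\phi_i-\bar\phi_i).$$
For $y=W_t^{-1}v$ we have $v=y+\sum_i\langle\bar\phi_i,y\rangle\phi_i-B_ty$. By (3),
$$\|v\|_t\le\big(1+\sqrt\lambda+\|B_tW_t^{-1/2}\|_{HS}\big)\langle v,W_t^{-1}v\rangle^{1/2}.$$
The operator $W_i\succeq W_{i-1}$ is known before $P_i$ is drawn, and $\phi_i-\bar\phi_i$ is a bounded martingale difference. Expanding the square recursively, as in Lai and Wei (1982), and using (9) gives
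$$\mathbb E\|B_tW_t^{-1/2}\|_{HS}^2\le C\,\mathbb E\sum_{i\le t}\langle\bar\phi_i,W_i^{-1}\bar\phi_i\rangle\le C\log^{d+1}n.$$
Cauchy–Schwarz and (9) now yield $\mathbb E\sum_t\|\bar\phi_{t+1}\|_t\le C\sqrt n\log^{d+1}n$. Add Step 2 and apply Markov's inequality. ∎

Let $L_t=\gamma_t(x_{t+1})+\gamma_t(\hat x_t)$, $\rho_t=|x_{t+1}-x_s|$ and $\theta=n^{-1/(2d)}$.

**Lemma 7.** *We have $n^{-1}\sum_t\rho_t^2\to0$ in probability. On $\mathcal I$,*
$$\sum_tL_t\lessapprox n^{1/2}+n^{3/4}m^{-1/2}+\theta n/m.\tag{11}$$
*Consequently, on $\mathcal I$, $\sum_t\rho_t^2=O_p(n/m)$ if $\kappa<1/2$, and $\sum_t\rho_t^2\lessapprox\sqrt n$ if $\kappa\ge1/2$.*

*Proof. Step 1: reduction to $a_t$ and $\sigma_t^*$.* Let $J_t^*$ be the maximum of $J_t(C_1w)$ over dyadic $w\ge c/\sqrt n$, with $c$ as in (4). Lemma 2 gives $\mathbb E(J_t^*)^p\le C\log n$. Sum Lemma 4, with $\varepsilon=e_t$, over dyadic $w\in[e_t,n]$. This gives
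$$\mathbb E_t\Gamma_t\le Ce_t(\log n)^{A+1}\,\mathbb E_tJ_t^*+4\,\mathbb E_t\|g_t\|_\infty^2/n.$$
Since $p$ is arbitrary, Markov's inequality and a union bound give $\max_t\mathbb E_t\Gamma_t/e_t\lessapprox1$.

The inequality $\mathrm{EI}_t(x_{t+1})\ge c/\sqrt n$ forces $\delta_t(x_{t+1})\le C\sigma_t^*\sqrt{\log n}$. Also $\mathbb E_tL_t=2\mathbb E_t\Gamma_t+\delta_t(x_{t+1})$ and $e_t\le a_t+\sigma_t^*$. Hence $\sum_t\mathbb E_tL_t\lessapprox\sum_t(a_t+\sigma_t^*)$.

For each $j$,
$$\mathbb E\sum_tL_t\,\mathbf 1\Big\{\sum_{i\le t}\mathbb E_iL_i\le2^j\Big\}\le2^j.$$
Apply Markov's inequality for $0\le j\le2\log_2n$, noting that $\sum_t\mathbb E_tL_t=O_p(n)$. We obtain
$$\sum_tL_t\lessapprox1+\sum_t(a_t+\sigma_t^*).\tag{12}$$

*Step 2: bounding $a_t$.* Let $x_i$ be the earlier design point nearest to $x_{t+1}$, at distance $\ell_t$. Put $B=\max_t\|\mu_t\|_{C^2}$. Since $\|\mu_t\|_{C^2}\le\mathbb E_t\|g_t\|_{C^2}$, we have $B\lessapprox1$. Whenever $a_t>0$,
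$$a_t\le\mu_t(x_i)-\mu_t(x_{t+1})\le B\ell_t.$$

Suppose also that the reflected point $x'=2x_{t+1}-x_i$ lies in $\mathcal X$. Then $T_t-\mu_t(x')\le e_t\le a_t+\sigma_t^*$, so $\mu_t(x')\ge\mu_t(x_{t+1})-\sigma_t^*$. Bounding the second difference of $\mu_t$ gives $a_t\le\sigma_t^*+B\ell_t^2$.

If instead $x'\notin\mathcal X$, then $\ell_t+\rho_t$ is at least the distance $\rho_*$ from $x_s$ to the complement of $\mathcal X$. On $\mathcal I$ we have $\rho_*>0$, so in all cases
$$a_t\le\sigma_t^*+B(1+\rho_*^{-1})\,\ell_t(\ell_t+\rho_t).\tag{13}$$

*Step 3: packing.* Call $t$ isolated if $\ell_t>\theta\max(\rho_t,1/n)$. The isolated points with $\max(\rho_t,1/n)\in(w/2,w]$ are $\theta w/2$-separated and lie in a ball of radius $w$. There are thus at most $C\theta^{-d}\log n=C\sqrt n\log n$ isolated times. It follows that
$$\sum_t\ell_t\le C(\theta n+\sqrt n\log n),\qquad \sum_t\ell_t(\ell_t+\rho_t)\le C\Big(\theta\sum_t\rho_t^2+\sqrt n\log n\Big).$$
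By (8),
$$\sum_t\rho_t^2\le2\Lambda\sum_tL_t+O_p(n/m).\tag{14}$$

Use $a_t\le B\ell_t$ and Lemma 6 in (12). This gives $\sum_tL_t=o_p(n)$, and (14) proves the first claim. Using (13) instead gives, on $\mathcal I$,
$$\sum_tL_t\lessapprox n^{1/2}+n^{3/4}m^{-1/2}+\theta n/m+\theta\sum_tL_t.$$
The last term can be absorbed into the left side, which proves (11). The remaining claims follow from (14). ∎

**Proof of Theorem 1.** Let $\bar x$ be the mean of the points $x_{t+1}$ with $t<n/2$. Lemma 7 gives $\bar x\to x_s$ in probability. Let $\mathcal I_n$ be the event that $\bar x$ is farther than $\eta_n$ from the complement of $\mathcal X$. If $\eta_n\to0$ slowly enough, then $\mathbb P(\mathcal I\triangle\mathcal I_n)\to0$. As $\mathcal I_n$ is observable, Lemma 5 also holds for unconditional probabilities restricted to $\mathcal I$, up to an additive $o(1)$.

Combining this with (8) and $M\ge n$ gives the following principle, for any $\epsilon_n\ge1/n$.

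(∗) Suppose that for every $\eta>0$ there are a constant $K$ and $\mathcal F_n$-measurable points $x'\in\mathcal X$ with
$$\limsup_n\mathbb P\big(\mathcal I,\ |x'-x_s|^2>K\epsilon_n\big)\le\eta.$$
Then $\gamma(\tilde x_N^*)=O_p(\epsilon_n)$ on $\mathcal I$.

Next, take $t$ uniform on $\{n_0,\dots,n-1\}$ and independent of the run. Let $x'$ minimize, over $x_1,\dots,x_t$, the time-$t$ Kriging mean averaged under $\pi_n$. Each of $\pi_t$ and $\pi_n$ is independent of $f$ and the first $t$ evaluations jointly. So $(f,\pi_n,x')$ has the law of $(f,\pi_t,\hat x_t)$. Lemma 5 and (11) give, on $\mathcal I$,
$$\gamma_n(\hat x_n)\lessapprox n^{-1/2}+n^{-1/4}m^{-1/2}+\theta/m.\tag{15}$$

**Proof of (iii).** For $\kappa\ge1/2$, (15) and (8) give $|\hat x_n-x_s|^2\lessapprox n^{-1/2}$. This bounds $\gamma(\hat x_n)$, and (∗) bounds $\gamma(\tilde x_N^*)$.

**Proof of (ii).** Lemma 1 gives $H\succeq(2/\Lambda)I$ on $\mathcal I$.

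To treat $\Xi$, draw $P_1',\dots,P_{d+1}'$ independently from $\pi$. Since $P^0$ is not a point mass, some marginal probability has a nondegenerate beta law under $\pi$. The draws therefore have distinct marginals almost surely, and their features are linearly independent because the Gaussian kernel is strictly positive definite.

Projecting these features off $\int\varphi_{\mathcal P}\,d\pi$ gives
$$f(\cdot,P_i')-\beta_0=c_i(g-\beta_0)+R_i.$$
The vector process $(R_i)$ is independent of $g$, and its covariance is $r_{\mathcal X}$ times a matrix of rank at least $d$. Given $g$, the $d$ rows $(\partial_jR_i(x_s))_i$ are independent normal vectors with covariances proportional to that matrix. They are almost surely linearly independent. On $\mathcal I$ we have $\nabla g(x_s)=0$, so the vectors $\nabla f(x_s,P_i')$ span $\mathbb R^d$. By Fubini's theorem, $\Xi\succ0$ almost surely on $\mathcal I$.

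Let $Z_t=\sqrt m\,\nabla g_t(x_s)$. Given $f$, on $\mathcal I$, these vectors are i.i.d. and converge in distribution to $N(0,\Xi)$. Uniformly for bounded $y$,
$$m\{g_t(x_s+y/\sqrt m)-g_t(x_s)\}=Z_t^\top y+\tfrac12y^\top Hy+o_p(1).$$
Any random point with $\gamma_t(x)=o_p(1/m)$ lies within $O_p(m^{-1/2})$ of $x_s$ by (8). The expansion then gives
$$\sqrt m\,(x-x_s)=-H^{-1}Z_t+o_p(1).\tag{16}$$
For $\kappa<1/2$, (15) shows that this applies to $\hat x_n$ with $t=n$. A Taylor expansion of $g$ gives the formula for its gap.

**Proof of (i).** By (11), (16) also applies to $x_{t+1}$ at a uniformly random time $t$. The law of large numbers for the $Z_t$ then shows that the empirical distribution of
$$\{\sqrt m\,(x_{t+1}-x_s):\ n/2\le t<n\}\tag{17}$$
converges weakly, in probability on $\mathcal I$, to $N(0,H^{-1}\Xi H^{-1})$.

Lemma 7 gives $|\bar x-x_s|=O_p(m^{-1/2})$ on $\mathcal I$. Fix $L\ge2$ and work on the part of $\mathcal I$ where $|\bar x-x_s|\le L/(2\sqrt m)$. The omitted probability is arbitrarily small for large $L$. Let $\mathcal B$ be the closed ball of radius $L/\sqrt m$ about $\bar x$.

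Choose an integer $k\ge1/\kappa$. Let $b(x)$ list the monomials of degree at most $k$ in $\sqrt m(x-\bar x)$. Fit a polynomial $\hat g=\hat c^\top b$ by least squares to the outputs $y_{t+1}$ with $t\ge n/2$ and $x_{t+1}\in\mathcal B$.

The ball $\mathcal B$ contains the ball of radius $m^{-1/2}$ about $x_s$, and the limit of (17) has a positive density. Hence the design matrix $n^{-1}\sum b(x_{t+1})b(x_{t+1})^\top$ is invertible with probability tending to one, and its inverse is $O_p(1)$.

Given $f$, the errors $y_{t+1}-g(x_{t+1})$ are martingale differences, because $P_{t+1}\sim\pi$. Their variances are at most $\lambda+\int\|f(\cdot,P)\|_\infty^2\,\pi(dP)<\infty$. The regressors $b(x_{t+1})\mathbf 1_{\mathcal B}(x_{t+1})$ are bounded and predictable. The Taylor remainder of $g$ on $\mathcal B$ is $O_p(m^{-(k+1)/2})=O_p(n^{-1/2})$.

It follows that $\hat c$ is within $O_p(n^{-1/2})$ of the rescaled Taylor coefficients of $g$ at $\bar x$. Therefore
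$$D':=\sup_{\mathcal B}|\nabla(\hat g-g)|=O_p\big(\sqrt{m/n}\big).$$
Let $x'$ minimize $\hat g$ over $\mathcal B\cap\mathcal X$, and define it arbitrarily if the construction fails. Then $\gamma(x')\le D'|x'-x_s|$. Lemma 1 gives $|x'-x_s|^2\le\Lambda^2D'^2=O_p(m/n)$. Now apply (∗). ∎

## EC.5. Proof of the rate with exact integration (Theorem 2)

Now $g_t=g$, and we write $J$ and $S$ for $J_t$ and $S_t$. Choose $p\ge4$ with $p>1+2d/\nu$. For the SE kernel, $p=4$ suffices.

Put $\Delta_t=\max\{e_t,\delta_t(x_{t+1})\}$. For powers of two $\varepsilon\le\Delta$, say that time $t$ has *type* $(\varepsilon,\Delta)$ if
$$a_t<e_t/2,\qquad e_t\in(\varepsilon/2,\varepsilon],\qquad \Delta_t\in(\Delta/2,\Delta].$$

**Lemma 8.** *Over an infinite run, the expected number of times of type $(\varepsilon,\Delta)$ is at most $C\Delta^{-2}\log^A(2\Delta/\varepsilon)$.*

*Proof.* At such a time, (4) gives $\sigma_t^*\ge\varepsilon/4$. If $\Delta>\varepsilon$, we also have $\varepsilon/2\le\sigma_t^*\exp\{-\Delta^2/(8\sigma_t^{*2})\}$. In both cases,
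$$\sigma_t^*\ge4\eta\Delta,\qquad\text{where }\eta=c/\sqrt{\log(2\Delta/\varepsilon)}\le1.\tag{18}$$
For $Q\in\mathcal Q(\Delta)$, let $\mathcal T_Q$ be the set of times of this type with $x_{t+1}\in Q$.

*Step 1: visits to one cube.* Condition on a history with $t\in\mathcal T_Q$. For a large constant $K_0$, let
$$Q'=\{x\in Q\cap\mathcal X:\delta_t(x)>K_0\Delta\},\qquad E=\Big\{\inf_{Q'}g<g(\hat x_t)+2\Delta\Big\}.$$
On $E$, either $g(\hat x_t)>T_t+(K_0/2-2)\Delta$, or $\mu_t-g>\delta_t/2$ somewhere on $Q'$. Use (4) for the first event. Use Lemma 3(iii), with the pair $(\Delta,K_0\Delta)$, for the second. For large $K_0$ we obtain $\mathbb P_t(E)\le1/8$.

If $i\ge t$ belongs to $\mathcal T_Q$, then $\mu_i(x_{i+1})\le\mu_i(\hat x_t)+\Delta$. If also $x_{i+1}\in Q'$, Gaussian symmetry gives $\mathbb P_i(E)\ge1/2$. By Doob's inequality, the conditional probability that this ever happens is at most $1/4$.

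By Lemma 3(ii), the set $(Q\cap\mathcal X)\setminus Q'$ splits into at most $k=\lceil C\eta^{-A}\rceil$ pieces on which $\bar\phi$ has $\|\cdot\|_t$-diameter at most $\eta\Delta$. Let $q=\lceil C'k/(\eta\Delta)^2\rceil$.

For each piece, sum $\phi_{i+1}-\bar\phi(x_{i+1})$ over its first $q$ visits at times $i\ge t$ in $\mathcal T_Q$, or over all such visits if there are fewer. This martingale sum has second moment at most $Cq$. For large $C'$, all these sums have norm at most $q\eta\Delta$ with probability at least $3/4$, and $\sqrt{\lambda/q}\le\eta\Delta$.

On that event, consider a piece after its $q$ visits. Compare $\bar\phi(x)$ with the mean of the $q$ observed features. By (3), every point of the piece has posterior standard deviation at most $3\eta\Delta$. By (18), the piece receives no further visit of this type.

Thus $\mathbb P_t(|\mathcal T_Q\cap[t,\infty)|>kq)\le1/2$. Restart the argument at elements number $1,\ kq+1,\ 2kq+1,\dots$ of $\mathcal T_Q$. This yields
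$$\mathbb E|\mathcal T_Q|\le2kq\,\mathbb P(\mathcal T_Q\ne\emptyset),\qquad kq\le C(1+\Delta^{-2})\log^A(2\Delta/\varepsilon).\tag{19}$$

*Step 2: the number of cubes visited.* We have $\Delta_t\le2\mathbb E_t\|g\|_\infty$. For $\Delta\ge1$, only $C$ cubes meet $\mathcal X$, so Doob's inequality gives $\sum_Q\mathbb P(\mathcal T_Q\ne\emptyset)\le C\Delta^{-2}$. It remains to bound this sum by a constant for $\Delta<1$.

Put
$$Y=\sum_{j\ge0}2^{-j/4}J(C_12^j\Delta),\qquad Y^*=\sup_t\mathbb E_tY\ge1.$$
Lemma 2 and Doob's inequality give $\|Y^*\|_{L^p}\le C$. At the first time $t\in\mathcal T_Q$, Lemma 4 gives
$$\mathbb P_t(\Gamma_t>2^{j+1}\Delta)\le C2^{-j/2}\,\mathbb E_tY\qquad(j\ge0).$$
Let $j_Q$ be the least $j$ for which the right side is at most $1/4$. The event $j_Q=j$ implies $Y^*\ge c2^{j/2}$.

Also, $g(x_{t+1})\le T_t+\Delta$ has posterior probability at least $1/2$. Hence, when $j_Q=j$, the cube $Q$ meets $S(2^{j+2}\Delta)$ with posterior probability at least $1/4$. By (5) and Hölder's inequality,
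$$\sum_Q\mathbb P(\mathcal T_Q\ne\emptyset,\ j_Q=j)\le C2^{jd/\nu}\,\mathbb E\big[J(2^{j+2}\Delta)\mathbf 1\{Y^*\ge c2^{j/2}\}\big]\le C2^{jd/\nu-j(p-1)/2}.$$
This is summable in $j$, and (19) completes the proof. ∎

**Proof of Theorem 2.** The times without a type satisfy $\Delta_t=e_t\le2a_t$. The martingale property of posterior means gives $\mathbb E_tT_{t+1}\le T_t-a_t$. Hence $\mathbb E_t\sum_{i\ge t}a_i\le2\mathbb E_t\|g\|_\infty$. For $U=\sum_{t\le n}a_t$, it follows that $\mathbb EU^2\le4\mathbb E[U\|g\|_\infty]$, so $\mathbb EU^2\le C$.

For the other times, sum Lemma 8 over $\Delta\ge\varepsilon\ge c/\sqrt n$. Both sums converge geometrically, and we obtain
$$\mathbb E\sum_{t\le n}\Delta_t\le C\sqrt n,\qquad \mathbb E\sum_{t\le n}e_t^{4/3}\le Cn^{1/3}.\tag{20}$$

In particular, some deterministic $t\le n$ has $\|e_t\|_{L^{4/3}}\le C/\sqrt n$. Put $\varepsilon=\max(e_t,n^{-1/2})$ and $w=K/\sqrt n$. By Lemma 4, Hölder's inequality and Lemma 2,
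$$\mathbb P(\Gamma_t>2w)\le\mathbb P(\varepsilon>w)+C\sum_{j\ge0}\frac{\log^A(2^{j+1}K)}{2^jw}\,\mathbb E[\varepsilon J(C_12^jw)]\le C\omega(K).$$

For $i\ge t$ we have $\Gamma_i\le\Gamma_t+\mu_i(\hat x_t)-\mu_t(\hat x_t)$. The last difference is a martingale in $i$. Its $L^1$ norm is at most $\mathbb E\sigma_t(\hat x_t)\le C/\sqrt n$ by (4). Doob's inequality gives
$$\mathbb P\Big(\sup_{i\ge n}\Gamma_i>3K/\sqrt n\Big)\le C\omega(K).\tag{21}$$

Now $\gamma(\hat x_n)=\Gamma_n+(g(\hat x_n)-T_n)$. The second term is conditionally symmetric, and its negative is at most $\Gamma_n$. Thus $\mathbb P(\gamma(\hat x_n)>2v)\le2\mathbb P(\Gamma_n>v)$. Together with (21), this proves the bound for $\hat x_N^*$. Lemma 5 gives the bound for $\tilde x_N^*$.

Finally,
$$\gamma(x_{t+1})\le\Gamma_t+\Delta_t+|g-\mu_t|(x_{t+1}).$$
By Lemma 3(i) and (20), the last two terms have expected sum at most $C\sqrt n$. For the first, apply (21) at each $n_j=2^jn_0\le n$ with $K_j=K(n/n_j)^{1/4}$. Outside an event of probability $C\sum_j\omega(K_j)\le C\omega(K)$,
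$$\sum_{t<n}\Gamma_t\le\sum_j3K_j\sqrt{n_j}\le CK\sqrt n.$$
The initial points contribute a bounded expectation. Markov's inequality and a rescaling of $K$ finish the proof. ∎

**Proof of Corollary 1.** Let $D=\|\nabla(g-f(\cdot,P^c))\|_\infty$, and let $\Lambda^c$ be the constant of Lemma 1 for $f(\cdot,P^c)$. As in (8), the true gap at $x$ is at most $2\gamma(x)+\Lambda^cD^2$.

Let $P\sim\pi$, and let $F_j$ and $F_j^c$ be the marginal distribution functions of $P$ and $P^c$. Bounded support gives $W_2^2\le CW_1$, so
$$\mathbb ED^2\le C\,\mathbb E\|\varphi_{\mathcal P}(P)-\varphi_{\mathcal P}(P^c)\|^2\le C\sum_j\int\mathbb E|F_j(u)-F_j^c(u)|\,du.$$
Given the data, $F_j(u)$ has variance at most $1/s$, and its mean is within $\alpha/s$ of the empirical distribution function. Hence $\mathbb ED^2\le Cs^{-1/2}$. Theorem 2 completes the proof. ∎

## EC.6. Proof of the lower bounds (Theorem 3)

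In every case $n\epsilon_N^2\le C$, and
$$\sum_{i\le n}|x_i-x_s|^2=O_p(1/\epsilon_N)\quad\text{on }\mathcal I.\tag{22}$$
This follows from compactness in case (i), from Theorem 2 and Lemma 1 in case (ii), and from Lemma 7 in case (iii).

Write $x'=x_N'$, and include any auxiliary randomization in $\mathcal F_n$. Let $\psi(x)=\psi_1(x-x')$, with $\psi_1$ from Lemma 1. Then $\partial_1\psi(x')=1$, $|\psi(x)|\le|x-x'|$ and $\|\psi\|_{\mathcal H}\le C$.

Put $\bar\varphi=\int\varphi_{\mathcal P}\,d\pi$ and $w=(0,\ \psi\otimes\bar\varphi/(\tau\|\bar\varphi\|^2))$. Then
$$\langle w,\partial_1\bar\phi(x')\rangle=1,\qquad\|w\|\le C,\qquad|\langle w,\phi_i\rangle|\le C|x_i-x'|.$$
By Cauchy–Schwarz, the posterior variance $v^2$ of $\partial_1g(x')$ satisfies
$$v^2\ge\frac1{\langle w,V_nw\rangle}\ge\frac c{1+\sum_{i\le n}|x_i-x'|^2}.\tag{23}$$

Let $0<\vartheta\le1$, and consider the event $\mathcal I\cap\{\gamma(x')\le\vartheta^2\epsilon_N\}$. On it, $|x'-x_s|\le\vartheta\sqrt{\Lambda\epsilon_N}$ and $\nabla g(x_s)=0$.

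Fix $\eta>0$. By (22), (23) and the finiteness of $\Lambda$ and $\|g\|_{C^2}$, there is a constant $L$, independent of $\vartheta$ and $N$, such that
$$|\partial_1g(x')|\le L\vartheta\sqrt{\epsilon_N}\qquad\text{and}\qquad v\ge\sqrt{\epsilon_N}/L$$
on this event, outside a set of probability $\eta$.

Given $\mathcal F_n$, the derivative is normal with standard deviation $v$. So $|\partial_1g(x')|\le L^2\vartheta v$ has probability at most $L^2\vartheta$. Therefore
$$\limsup_N\mathbb P\big(\mathcal I,\ \gamma(x_N')\le\vartheta^2\epsilon_N\big)\le\eta+L^2\vartheta.$$
Let $\vartheta\to0$ and then $\eta\to0$. ∎
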